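# A Short Proof of the Eigenvalue Condition for Frequency Locking in Kuramoto Networks with Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of Kuramoto oscillators can be steered towards synchronization by holding some oscillators, called inputs, at a fixed phase. Sahabandu, Clark, Bushnell, and Poovendran stated a sufficient condition for this, which compares the smallest eigenvalue of an edge matrix with the two-norm of the natural frequency differences. In this paper, we give a short, self-contained proof of their result. We first show that the condition forces the edges entering non-input nodes to form a directed forest. We then show, using one scalar equation, that each oscillator locks to the root of its tree. The proof applies to all initial phases and needs only the infinity-norm in place of the two-norm. All oscillators reach one common frequency exactly when the roots share a natural frequency, for instance when every node is reachable from the inputs. The original statement omits this requirement, and we show that it is necessary.

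## I. Introduction

The Kuramoto model describes oscillators that have their own natural frequencies and interact through the sines of their phase differences. When the frequencies differ, or the couplings are directed or signed, the network need not synchronize. One remedy is to hold a set $S$ of input nodes at phase zero.

Sahabandu, Clark, Bushnell, and Poovendran [1] select $S$ by a submodular algorithm. It rests on their main theorem [1, Theorem 4], which asserts that a heterogeneous network synchronizes in frequency if

$$\lambda_{\min}(R)>\|D^T\omega\|_2 \tag{1}$$

and the initial phase differences lie in prescribed half-circles. Here $R$ is a symmetric matrix indexed by the edges entering non-input nodes, and $D^T\omega$ lists the frequency differences across those edges.

In this paper we prove the theorem by asking what (1) says about the graph. Our contributions are as follows.

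- We give a proof that consists of evaluating $x^TRx$ at three test vectors and proving one scalar convergence lemma. It uses only elementary calculus and linear algebra.
- We remove the assumption on the initial phases and replace the two-norm in (1) by the infinity-norm.
- Under this weaker condition, we show that the frequency difference across every edge entering a non-input node tends to zero. The whole network reaches one frequency if and only if its roots, namely the inputs and the nodes with no incoming edge, share a natural frequency.

Section II reviews related work. Section III fixes notation, and Section IV describes the model. Section V contains the theorem and its proof. Section VI gives consequences for input selection, Section VII gives examples, and Section VIII concludes.

## II. Related Work

The argument in [1] has five stages: a feedback decomposition, a passivity-based $\mathcal L_2$ gain bound, a lemma that converts integral bounds into pointwise bounds, invariance of the half-circles, and Moreau's theorem on time-varying consensus [2]. We use none of these. The invariance statement is in fact false (Example 2), so our proof also closes a gap. We know of no other proof of the theorem.

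The closest work to our method is by Delabays, Jacquod, and Dörfler [3], who study acyclic oriented networks. For forests whose roots share a frequency, they show that synchronization is exponential from almost all initial states exactly when each coupling exceeds, in magnitude, the detuning of its node from the roots [3, Corollary 2.4]. They also note that the roots must share a frequency [3, Proposition 1.4]. Our node-by-node induction follows that of [3, Theorem 2.2]. Their induction step uses chain recurrence for asymptotically autonomous semiflows (see [4], [5]). We need only a scalar case of that classical theory, and we prove it by a standard level-crossing argument.

The matrix $R$ is the symmetric part of a directed edge Laplacian. Mukherjee and Zelazo [6, Lemmas 1–3] observed that such a Laplacian is singular when some node is influenced by two others, and our first test vector is the one they use. What we add is the reduction of (1) to the forest case, including the path estimate in Lemma 1.

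## III. Notation and Preliminaries

### A. Notation

For a symmetric matrix $R$, the smallest eigenvalue is $\lambda_{\min}(R)$, so $x^TRx\ge\lambda_{\min}(R)\,x^Tx$ for all $x$. A *root* of a directed graph is a node with no incoming edge. An *out-forest* is a finite directed graph with no directed cycle in which each node has at most one incoming edge. In an out-forest, following edges backwards from a node $i$ leads to a unique root $r(i)$. The number of steps is the *depth* of $i$.

### B. Level crossings

Let $x(t)$ be continuously differentiable, and suppose that $\dot x(t)<0$ whenever $t\ge T$ and $x(t)=c$. Then $x$ cannot pass from below $c$ to above $c$ after time $T$, because at its first arrival at $c$ we would have $\dot x\ge0$. The same holds with the directions reversed.

## IV. Problem Formulation

We use the model of [1]. Let $\mathcal G=(V,E)$ be a finite directed graph without loops. An edge $e=(j,i)$ means that $j$ influences $i$, with a nonzero weight $K_e=K_{ji}$ of either sign. An undirected coupling is a pair of opposite edges. Node $i$ has phase $\theta_i(t)\in\mathbb R$ and natural frequency $\omega_i$.

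Fix an input set $S\subseteq V$, and set $\omega_i=0$ and $\theta_i(0)=0$ for $i\in S$. Let $F=\{(j,i)\in E:i\notin S\}$ and $\mathcal G_S=(V,F)$. The dynamics are

$$\dot\theta_i=\omega_i-\sum_{j:\,(j,i)\in F}K_{ji}\sin(\theta_i-\theta_j),\qquad i\in V. \tag{2}$$

The inputs are therefore roots of $\mathcal G_S$ and stay at phase zero. The right-hand side is smooth and bounded, so solutions exist for all time.

Let $u_i$ be the $i$th unit vector of $\mathbb R^{V\setminus S}$ for $i\notin S$, and let $u_i=0$ for $i\in S$. The matrices $D$ and $\hat D$ have one column for each $(j,i)\in F$, equal to $u_i-u_j$ and $u_i$, respectively. Put

$$K=\operatorname{diag}(K_e)_{e\in F},\qquad M=D^T\hat DK,\qquad R=\tfrac12(M+M^T).$$

These are the matrices $D(S)$, $\hat D(S)$, $K(S)$, $M(S)$, and $R(S)$ of [1]. Write $\omega=(\omega_i)_{i\notin S}$ and $\theta=(\theta_i)_{i\notin S}$. On the edge $(j,i)$, the vectors $D^T\omega$ and $z=D^T\theta$ have entries $\omega_i-\omega_j$ and $\theta_i-\theta_j$. If $F$ is empty, we regard the eigenvalue conditions as satisfied.

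**Definition 1.** The network achieves *edge locking* if $z(t)$ converges and $\dot z(t)\to0$. It achieves *frequency synchronization* if all $\dot\theta_i(t)$ converge to the same constant.

In [1], the limit $\dot z\to0$ is taken to imply synchronization (see the proof of Theorem 1 there). This is valid when $\mathcal G_S$ is connected after the inputs are merged into one node. We separate the two notions in order to cover every graph.

**Problem studied:** Determine the limiting frequencies of (2) under condition (1).

## V. Analysis of the Eigenvalue Condition

We first state the theorem, then prove two lemmas, and finally combine them.

**Theorem 1.** *Suppose that*

$$\lambda_{\min}(R)>\|D^T\omega\|_\infty. \tag{3}$$

*Then $\mathcal G_S$ is an out-forest. For all initial phases of the non-input nodes and every node $i$,*

$$\dot\theta_i(t)\to\omega_{r(i)}\quad\text{and}\quad\theta_i(t)-\omega_{r(i)}t\ \text{ has a finite limit}. \tag{4}$$

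*Consequently:*

1. *The network achieves edge locking.*
2. *It achieves frequency synchronization if and only if all roots of $\mathcal G_S$ have the same natural frequency. This holds if every node is reachable from $S$, or if $S=\emptyset$ and some node reaches all the others.*

Since $\|\cdot\|_\infty\le\|\cdot\|_2$, condition (1) implies (3), and we recover [1, Theorem 4] without its assumption on the initial phases. The requirement on the roots is not printed in that theorem, although the consensus result used to prove it [1, Proposition 2] assumes reachability. By item 2, the printed conclusion is false whenever the requirement fails, so no valid case is lost.

The first lemma extracts what we need from the eigenvalue condition.

**Lemma 1.** *If (3) holds, then $\mathcal G_S$ is an out-forest, and $|\omega_i-\omega_{r(i)}|<K_{ji}$ for every $(j,i)\in F$.*

*Proof:* Let $\lambda=\lambda_{\min}(R)$, which is positive by (3). For every nonzero $x\in\mathbb R^F$,

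$$(Dx)^T(\hat DKx)=x^TRx\ge\lambda\,x^Tx>0. \tag{5}$$

If two edges $e\ne f$ enter the same node, take $x_e=1/K_e$, $x_f=-1/K_f$, and all other entries zero. Then $\hat DKx=0$, contradicting (5). If there is a directed cycle, its indicator vector $x$ has $Dx=0$, again contradicting (5). Hence $\mathcal G_S$ is an out-forest.

Now let $(j,i)\in F$, and let $x$ be the indicator vector of the path from $r(i)$ to $i$. This path has $\ell\ge1$ edges, and $Dx=u_i-u_{r(i)}$. No edge enters $r(i)$ and only $(j,i)$ enters $i$, so the left side of (5) equals $K_{ji}$. Thus $K_{ji}\ge\ell\lambda$. Summing the frequency differences along the path gives

$$|\omega_i-\omega_{r(i)}|\le\ell\,\|D^T\omega\|_\infty<\ell\lambda\le K_{ji}.\qquad\blacksquare$$

The second lemma describes a single edge.

**Lemma 2.** *Let $a(t)$ be continuous with $a(t)\to a_\infty$, where $|a_\infty|<k$. Then every solution of $\dot x=a(t)-k\sin x$ has a finite limit, and $\dot x\to0$.*

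*Proof:* Let $c$ satisfy $k\sin c\ne a_\infty$. For all large $t$, the quantity $a(t)-k\sin c$ has the sign of $a_\infty-k\sin c$. From then on, $x$ can cross the levels $c+2\pi\mathbb Z$ only in the direction given by that sign.

In particular, $x$ eventually cannot cross $\pi/2+2\pi\mathbb Z$ upwards or $-\pi/2+2\pi\mathbb Z$ downwards, so $x$ is bounded. If $\liminf x<\limsup x$, choose $c$ strictly between them with $k\sin c\neq a_\infty$. Then $x$ crosses $c$ in both directions at arbitrarily late times, a contradiction. Hence $x$ converges. By the equation, $\dot x$ converges too, and its limit is zero because $x$ is bounded. $\blacksquare$

*Proof of Theorem 1:* By Lemma 1, $\mathcal G_S$ is an out-forest. We prove (4) by induction on the depth of $i$. At a root, $\dot\theta_i\equiv\omega_i$ and (4) holds. Otherwise, let $(j,i)$ be the only edge entering $i$, so that $r(j)=r(i)$. By (2), the difference $x=\theta_i-\theta_j$ satisfies

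$$\dot x=\big(\omega_i-\dot\theta_j(t)\big)-K_{ji}\sin x.$$

By induction, the term in parentheses tends to $\omega_i-\omega_{r(i)}$, whose magnitude is less than $K_{ji}$ by Lemma 1. Lemma 2 shows that $x$ converges and $\dot x\to0$. Since $\theta_i=\theta_j+x$, statement (4) passes from $j$ to $i$.

Item 1 follows from (4), because the two ends of an edge of $F$ have the same root. The equivalence in item 2 is also immediate from (4). If every node is reachable from $S$, the roots are exactly the inputs, which all have frequency zero. If $S=\emptyset$ and some node reaches all the others, there is only one root. $\blacksquare$

## VI. Consequences for Selecting Control Inputs

The algorithm of [1] requires an eigenvalue threshold that does not depend on $S$. Theorem 1 supplies one.

**Corollary 1.** *Using the natural frequencies before any are reset to zero, define*

$$\delta_\infty=\max_{(j,i)\in E}\max\{|\omega_i-\omega_j|,\,|\omega_i|\}.$$

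*The conclusions of Theorem 1 hold for every $S$ with $\lambda_{\min}(R)>\delta_\infty$.*

*Proof:* The entry of $D^T\omega$ on $(j,i)\in F$ is $\omega_i-\omega_j$ if $j\notin S$, and $\omega_i$ if $j\in S$. Hence (3) holds. $\blacksquare$

This threshold is at most the one in [1, Theorem 6], which is the square root of a sum over all edges.

Lemma 1 also shows that the eigenvalue condition is restrictive. It can hold only if $S$ contains every node with two or more incoming edges, every node entered by a negative edge, and a node of every directed cycle.

## VII. Examples

The first example shows that the requirement on the roots does not follow from the other hypotheses.

**Example 1.** Let $V=\{1,2,3\}$, $S=\{1\}$, and $E=\{(1,2),(3,1)\}$, with unit weights, $\omega_2=0$, and $\omega_3=1$. Then $R=[1]$ and $D^T\omega=0$, so (1) holds. The initial state $\theta(0)=0$ satisfies the assumption of [1], which for positive weights reads $|z_e(0)|<\pi/2$. Nevertheless, $\dot\theta_2\equiv0$ and $\dot\theta_3\equiv1$.

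The second example concerns [1, Theorem 5], which asserts that (1) and the same initial assumption give $\|\sin z(t)\|_\infty<1$ for all $t$.

**Example 2.** Take the path $1\to2\to3$ with $S=\{1\}$, $K_{12}=2$, $K_{23}=1$, $\omega_2=0$, and $\omega_3=1/4$. Then

$$R=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad\lambda_{\min}(R)=\frac{3-\sqrt5}{2}>\frac14=\|D^T\omega\|_2.$$

The edge dynamics are

$$\dot z_1=-2\sin z_1,\qquad\dot z_2=\tfrac14+2\sin z_1-\sin z_2.$$

At $z=(\pi/6,\pi/2)$ we have $\dot z_2=1/4>0$, so the solution through this point lies in $(-\pi/2,\pi/2)^2$ slightly earlier. Started from that earlier state, it satisfies the initial assumption and still reaches $\sin z_2=1$. The assertion therefore fails, although this network synchronizes by Theorem 1. The error originates in the gain bound [1, Lemma 1], which omits the initial value of the storage function.

The last example compares the two norms.

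**Example 3.** Let one input drive $m$ leaves, each with unit weight and natural frequency $w$. Then $R=I$. Condition (1) requires $|w|<1/\sqrt m$, while (3) requires only $|w|<1$. If $|w|>1$, every leaf has $|\dot\theta_i|\ge|w|-1>0$ and cannot lock to the input. Thus Theorem 1 fails if the right side of (3) is multiplied by any constant less than one.

## VIII. Conclusions

We gave an elementary proof of the eigenvalue condition of [1]. The condition reduces the network to a forest in which each coupling exceeds the detuning from the root, and the oscillators then lock by induction along each tree. This holds for all initial phases under the weaker infinity-norm bound, and it gives a common frequency exactly when the roots share one. Networks in which a non-input node has several incoming edges, or a negative one, never satisfy the condition. Selecting inputs that leave such nodes free requires a different criterion.
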